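# Frame-Invariant Reduction of Compound Dempster-Shafer Belief Function Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Our aim is to find every rule for reducing a two-stage belief function lottery to a one-stage lottery that is unaffected by how finely the outcomes are described. Denœux and Shenoy perform this reduction with Dempster's rule, assuming that the second-stage belief functions are independent. We make no such assumption. We prove that every frame-invariant rule draws a random number of independent focal sets from each second-stage lottery and takes their union. Dempster's reduction is the most committed of these rules. It is also the only continuous one that respects randomization and is insensitive to the order in which stages are reduced. We then study the preferences, complete or not, that permit substitution in all compound lotteries. For every continuous frame-invariant rule, they lie inside the same finite list of lexicographic relations. With $r$ strictly ranked outcomes, exactly $2^{r-1}$ of them are complete, and a continuous vector-valued utility needs at least $r-1$ coordinates.

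## 1. Introduction

This paper determines which rules can reduce compound belief function lotteries without depending on the granularity of the outcomes, and which preferences are consistent with those rules.

The question comes from the interval-valued utility theory of Denœux and Shenoy [4]. Their reduction axiom embeds the second-stage belief functions in a product frame, combines them with the first stage by Dempster's rule, and marginalizes. This is justified by treating the belief functions as independent items of evidence. Independence is a substantial assumption, since the same two-stage data generally have many joint extensions [2, 15]. Moreover, the proof of the representation theorem in [4] applies the axiom only to Bayesian first stages, where it amounts to ordinary mixing. That theorem therefore does not single out Dempster's rule.

Elsewhere, Denœux and Shenoy argue that it is a merit of a decision theory to be unaffected by refinements of the state space [4, Remark 1]. We ask what happens when their independence assumption is replaced by the corresponding invariance for outcomes. The answer is that independence returns as a theorem. The only freedom left is how many times each second-stage lottery is sampled, and Dempster's reduction samples each at most once.

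Knowing all the rules lets us address a second question. Fargier and Pomeret-Coquot [7] showed that complete, compensatory preferences over belief function lotteries conflict with dynamic consistency. One might hope to escape by changing the reduction rule, or by allowing incomplete preferences as in [4]. We determine how far these two options go, taken together.

Section 2 fixes notation. Section 3 classifies the reduction rules, and Section 4 treats preferences. Section 5 compares the results with earlier work, and Section 6 concludes.

## 2. Basic Definitions

### 2.1. Belief function lotteries

A *frame* is a finite nonempty set. A *basic probability assignment* (BPA) on a frame $\mathbf O$ is a probability distribution $L$ on the nonempty subsets of $\mathbf O$. The sets of positive mass are its *focal sets*, and their union is its *support*. Its belief and plausibility functions [11] are

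$$Bel_L(A)=\sum_{B\subseteq A}L(B),\qquad Pl_L(A)=1-Bel_L(\mathbf O\setminus A).$$

A BPA on a frame of outcomes is a *belief function lottery*, or simply a lottery. It is *Bayesian* if its focal sets are singletons. We write $\delta_B$ for the BPA with the single focal set $B$, and we identify an outcome $O$ with $\delta_{\{O\}}$.

A map $h:\mathbf O\to\mathbf O'$ moves the mass of each set $B$ to $h[B]$. The resulting BPA $h_*L$ satisfies $Bel_{h_*L}(A)=Bel_L(h^{-1}(A))$.

A *2-monotone capacity* is a nondecreasing set function $\nu$ with $\nu(\emptyset)=0$, $\nu(\mathbf O)=1$ and

$$\nu(A)+\nu(B)\le\nu(A\cap B)+\nu(A\cup B).$$

Every belief function is one.

### 2.2. Compound lotteries and Dempster's reduction

A *compound lottery* consists of a BPA $m$ on a finite set $S$ of *branches* and a family $\mathbf L=(L_j)_{j\in S}$ of lotteries on a common frame $\mathbf O$. Different branches may carry equal lotteries. We write $\iota$ for the vacuous first stage $\delta_{\{1,2\}}$ on two branches.

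In [4], each $L_j$ is conditionally embedded in $S\times\mathbf O$. Dempster's combination of these embeddings gives mass $\prod_jL_j(B_j)$ to $\bigcup_j\{j\}\times B_j$. Intersecting with a focal set $T$ of $m$ and projecting on $\mathbf O$ leaves $\bigcup_{j\in T}B_j$. The reduced lottery $D(m;\mathbf L)$ therefore has belief function

$$Bel_{D(m;\mathbf L)}(A)=\sum_{T\subseteq S}m(T)\prod_{j\in T}Bel_{L_j}(A).\tag{1}$$

We call $D$ *Dempster's reduction*.

## 3. A Theory of Reduction Rules

### 3.1. Assumptions on the rule

A *reduction rule* $R$ assigns a BPA $R(m;\mathbf L)$ on $\mathbf O$ to every compound lottery, for all $S$ and $\mathbf O$. We assume neither continuity nor that the result comes from a joint distribution of the second-stage focal sets.

If every branch pays a sure prize, the compound lottery is just an act, and we know which lottery it induces.

**Assumption 3.1 (Sure prizes).** If $L_j=\delta_{\{g(j)\}}$ for a map $g:S\to\mathbf O$, then $R(m;\mathbf L)=g_*m$.

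Next, renaming outcomes, merging them, or listing impossible ones should have the same effect before and after reduction.

**Assumption 3.2 (Frame invariance).** For every map $h:\mathbf O\to\mathbf O'$, we have $h_*R(m;\mathbf L)=R(m;h_*\mathbf L)$, where $h_*\mathbf L=(h_*L_j)_{j\in S}$.

A rule satisfying both assumptions is called *frame-invariant*. The following example, which adapts an argument of Plotkin reported in [13], shows that the assumptions have force.

**Example 1 (Two coins).** One might want $R(\iota;L,L)=L$ for all $L$. Let $L_1$ be a fair coin on $\{a,b\}$ and $L_2$ a fair coin on $\{c,d\}$, and consider $R(\iota;L_1,L_2)$.

Merging $a$ with $c$ and $b$ with $d$ makes the coins equal, so $\{a,c\}$ and $\{b,d\}$ would each have belief $1/2$. The same holds for $\{a,d\}$ and $\{b,c\}$. Merging $a$ with $b$ and $c$ with $d$ gives sure prizes, so $\{a,b\}$ and $\{c,d\}$ have belief $0$, and no singleton has mass. The four mixed pairs would then carry a total mass of $2$, which is impossible. Dempster's reduction gives each of them mass $1/4$.

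### 3.2. Representation theorem

We begin with a bound that needs only one frame, and that holds even if the reduced object is not a belief function. We write $\mathbf 1_T$ for the indicator vector of $T$.

**Proposition 1 (Four outcomes suffice).** *Fix $m$ and a frame $\mathbf O$ with at least four outcomes. Suppose that each family $\mathbf L$ on $\mathbf O$ is assigned a 2-monotone capacity $\nu_{\mathbf L}$, such that*

1. *$\nu_{\mathbf L}=Bel_{g_*m}$ whenever $\mathbf L$ consists of sure prizes $g(j)$;*
2. *$\nu_{h_*\mathbf L}(A)=\nu_{\mathbf L}(h^{-1}(A))$ for all $h:\mathbf O\to\mathbf O$ and all $A$.*

*Then there is a nondecreasing function $G$ on $[0,1]^S$ such that*

$$\nu_{\mathbf L}(A)=G\big((Bel_{L_j}(A))_{j\in S}\big),\qquad G(\mathbf 1_T)=Bel_m(T).\tag{2}$$

*Moreover, $\nu_{\mathbf L}(A)\le Bel_{D(m;\mathbf L)}(A)$ for all $\mathbf L$ and $A$.*

*Proof.* Fix distinct outcomes $a,b,c,d$. Given $\mathbf L$ and $A$, put $x_j=Bel_{L_j}(A)$ and $z_j=Pl_{L_j}(A)$. Let $h$ send $A$ to $a$ and its complement to $d$. Then $h_*L_j$ gives masses $x_j$, $z_j-x_j$ and $1-z_j$ to $\{a\}$, $\{a,d\}$ and $\{d\}$. Hence $\nu_{\mathbf L}(A)=\nu_{h_*\mathbf L}(\{a\})$ is a function $\Phi(x,z)$ of the two vectors alone.

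Given $x\le z$, now let $L_j$ give masses $x_j$, $z_j-x_j$ and $1-z_j$ to $\{a\}$, $\{b,c,d\}$ and $\{d\}$. The pair of vectors is $(x,x)$ for $\{a\}$, and $(x,z)$ for each of $\{a,b\}$, $\{a,c\}$ and $\{a,b,c\}$. Monotonicity and 2-monotonicity give

$$\Phi(x,x)\le\Phi(x,z),\qquad 2\Phi(x,z)\le\Phi(x,x)+\Phi(x,z).$$

So $\Phi(x,z)=\Phi(x,x)$, and we call this value $G(x)$. Sure prizes in $\{a,d\}$ give $G(\mathbf 1_T)=Bel_m(T)$.

Finally, take Bayesian lotteries with masses $x_j,y_j,y'_j$ on $a,b,c$ and the remainder on $d$. The same four events give

$$G(x)\le G(x+y),\qquad G(x+y)+G(x+y')\le G(x)+G(x+y+y').$$

Thus $G$ is nondecreasing, and midpoint convex in each coordinate. As a function of one coordinate, it lies below the chord joining its values at $0$ and $1$. This follows at dyadic points from midpoint convexity, and elsewhere from monotonicity. Applying this bound to each coordinate in turn bounds $G$ by the multiaffine function with the same vertex values. That function is $\sum_Tm(T)\prod_{j\in T}x_j$. ∎

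**Remark 1.** The bound fails with three outcomes. Take $\nu_{\mathbf L}(A)=\sum_Tm(T)\min_{j\in T}Bel_{L_j}(A)$, which satisfies conditions 1 and 2 and can exceed (1). On three points, two non-nested sets are either disjoint or cover the frame. Choosing the $j$ that attains the minimum at their union or their intersection, respectively, proves 2-monotonicity.

Let $\overline{\mathbb N}=\{0,1,2,\dots,\infty\}$. For $x\in[0,1]$ we set $x^0=1$, and we set $x^\infty=0$ unless $x=1$, in which case $x^\infty=1$.

**Theorem 3.1 (All frame-invariant rules).** *A reduction rule $R$ is frame-invariant if and only if, for each first stage $m$, there is a random vector $N$ in $\overline{\mathbb N}^S$ such that the random set $\{j:N_j\ge1\}$ has distribution $m$ and*

$$Bel_{R(m;\mathbf L)}(A)=\mathbb E\prod_{j\in S}Bel_{L_j}(A)^{N_j}\tag{3}$$

*for all $\mathbf O$, $\mathbf L$ and $A$. The distribution of $N$ is unique, and every choice of such distributions defines a rule.*

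Equivalently, one draws $N$, then draws $N_j$ focal sets from each $L_j$, all independently, and takes their union.

*Proof.* The union just described is nonempty, and it lies in $A$ with probability (3). Images commute with unions, which gives Assumption 3.2. With sure prizes the union is $g[\{j:N_j\ge1\}]$, which gives Assumption 3.1.

Conversely, let $R$ be frame-invariant and fix $m$. Proposition 1 gives a function $G$ on the frame $\{a,b,c,d\}$. Any event of any frame is the preimage of $\{a\}$ under a map into this frame. So (2) holds on all frames with the same $G$.

For $n\ge1$, take the frame $S\times\{1,\dots,n\}$, and let $L_j$ be the uniform Bayesian lottery on the block $\{j\}\times\{1,\dots,n\}$. Let $Z$ be a random set with distribution $R(m;\mathbf L)$, and let $K^{(n)}_j$ be its number of points in block $j$. Permutations within blocks fix every $L_j$, so they preserve the distribution of $Z$. Given $K^{(n)}$, the set $Z$ is therefore uniform among the sets with those block sizes. Choosing an event with $k_j$ points in block $j$, we obtain

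$$G(k/n)=\mathbb E\prod_j\psi_{n,k_j}\big(K_j^{(n)}\big),\qquad \psi_{n,k}(i)=\prod_{l=0}^{i-1}\frac{\max(k-l,0)}{n-l}.\tag{4}$$

Give $\overline{\mathbb N}$ its compact topology. Along a subsequence of the factorials, $K^{(n)}$ converges in distribution to some $N$. For rational $t\in[0,1]$, along this subsequence,

$$\max_{0\le i\le n}\big|\psi_{n,nt}(i)-t^i\big|\longrightarrow0.$$

Indeed, for $t=1$ both terms equal $1$. For $t<1$ both lie in $[0,t^i]$, and their difference tends to $0$ for each fixed $i$.

Since $i\mapsto t^i$ is continuous on $\overline{\mathbb N}$, equation (4) yields $G(x)=\mathbb E\prod_jx_j^{N_j}$ for rational $x$. For general $x$, approximate the irrational coordinates from both sides, keeping the others fixed. Monotonicity of $G$ and dominated convergence extend the identity to $x$. This proves (3).

At $x=\mathbf 1_T$, the identity says that $\{j:N_j\ge1\}\subseteq T$ with probability $Bel_m(T)$. So this random set has distribution $m$.

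Finally, the functions $i\mapsto\prod_jx_j^{i_j}$ are closed under products, include the constant $1$, and separate the points of $\overline{\mathbb N}^S$. By the Stone-Weierstrass theorem, their expectations determine the distribution of $N$. ∎

Dempster's reduction is the case in which all $N_j\le1$. A rule is *continuous* in the second-stage masses if and only if all $N_j$ are almost surely finite. One direction is dominated convergence. For the other, $G(t,\dots,t)$ tends to the probability that $N$ is finite as $t\uparrow1$, while $G(1,\dots,1)=1$.

A rule also produces a joint BPA on $S\times\mathbf O$: we tag the outcomes of $L_j$ with $j$ and then reduce. By Assumptions 3.1 and 3.2, its marginals are $m$ and $R(m;\mathbf L)$.

**Corollary 3.1 (Two characterizations of Dempster's reduction).** *Let $R$ be frame-invariant.*

*(a) $R(m;\mathbf L)$ is obtained from $D(m;\mathbf L)$ by transferring masses to supersets. Thus $D$ is the most committed frame-invariant rule.*

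*(b) $R=D$ if and only if Dempster conditioning of the joint BPA on a branch $j$ with $Pl_m(\{j\})>0$ always returns $L_j$.*

*Proof.* (a) Keep only the first draw from each branch with $N_j\ge1$. The union of these draws has distribution $D(m;\mathbf L)$ and is contained in the union of all draws.

(b) Conditioning on branch $j$ gives $A$ the belief $\mathbb E[Bel_{L_j}(A)^{N_j}\mid N_j\ge1]$. If $0<Bel_{L_j}(A)<1$, this equals $Bel_{L_j}(A)$ exactly when $N_j\le1$ almost surely. ∎

### 3.3. Two additional assumptions and the resulting uniqueness theorem

Dempster's reduction can also be isolated without reference to commitment or conditioning.

**Assumption 3.3 (Randomization).** $R(\delta_{\{j\}};\mathbf L)=L_j$, and $R(m;\mathbf L)$ is affine in $m$.

In particular, a Bayesian first stage is reduced by ordinary mixing. The next assumption says that a three-stage tree can be reduced from either end. The disjointness condition expresses that each last-stage branch has a single parent.

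**Assumption 3.4 (Order of reduction).** Let $m$ be a BPA on $S$, let $(m_j)_{j\in S}$ be BPAs on $S'$ with pairwise disjoint supports, and let $\mathbf L=(L_t)_{t\in S'}$. Then

$$R\big(m;(R(m_j;\mathbf L))_{j\in S}\big)=R\big(R(m;(m_j)_{j\in S});\mathbf L\big).$$

Define the *saturated rule* as follows. Draw $T$ from $m$. If $T=\{j\}$, draw one focal set from $L_j$. Otherwise, return the union of the supports of the $L_j$ with $j\in T$. This rule discards all second-stage masses as soon as the branch is ambiguous.

**Theorem 3.2 (Uniqueness).** *Exactly two rules satisfy Assumptions 3.1–3.4: Dempster's reduction and the saturated rule. Only the first is continuous.*

*Proof.* Both rules have the form (3) and satisfy Assumption 3.3. Both sides of Assumption 3.4 are then affine in $m$, so it suffices to check $m=\delta_T$. The case $|T|=1$ is immediate. For $D$, the identity follows by expanding (1) and using disjointness. For the saturated rule and $|T|\ge2$, let $W$ be the union of the supports of the $m_j$ with $j\in T$. Then $|W|\ge2$, and both sides put all their mass on the union of the supports of the $L_t$ with $t\in W$.

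Conversely, let $R$ satisfy the four assumptions. Write $G_T$ for the function (2) of the first stage $\delta_T$, and $F(x,y)$ for that of $\iota$. By Assumption 3.3, the $G_T$ determine $R$, and $G_{\{j\}}(x)=x_j$.

Theorem 3.1 gives $R(\iota;\delta_U,\delta_V)=\delta_{U\cup V}$. For disjoint nonempty $U$ and $V$, Assumption 3.4 therefore gives

$$G_{U\cup V}=F(G_U,G_V).\tag{5}$$

Applied to two and three branches, this shows that $F$ is symmetric and associative.

Let $(N_1,N_2)$ be the vector attached to $\iota$, so that $N_1,N_2\ge1$. Put $f(x)=F(x,1)=\mathbb E\,x^{N_1}$. Then

$$f(f(x))=F(F(x,1),1)=F(x,F(1,1))=f(x).$$

Suppose that $N_1$ is not almost surely $1$. Then $f(y)<y$ for $0<y<1$. For $x<1$, the number $f(x)$ is a fixed point of $f$ in $[0,1)$, so it is $0$. Hence $N_1=\infty$ almost surely.

By symmetry, $F(x,y)$ is either $xy$ or $x^\infty y^\infty$. Induction using (5) gives the two stated rules. ∎

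**Example 2 (Two urns).** In Example 3 of [4], we have $m(\{1\})=1/3$ and $m(\{1,2\})=2/3$. The two second-stage beliefs in winning nothing are $2/3$ and $1/3$. Under Assumptions 3.1–3.3, the reduced belief in winning nothing is

$$\frac29+\frac23\,\mathbb E\Big[(2/3)^{N_1}(1/3)^{N_2}\Big],\qquad N_1,N_2\ge1.$$

The possible values fill the interval $[2/9,10/27]$. The upper end is the value computed in [4], and the lower end comes from the saturated rule. Assumption 3.4 leaves only these two.

## 4. Preferences That Permit Substitution

### 4.1. Assumptions on preferences

Fix $\mathbf O=\{O_1,\dots,O_r\}$ with $r\ge2$, and a continuous frame-invariant rule $R$. A decision maker compares compound lotteries through their reductions.

**Assumption 4.1 (Quasi-order and independence).** The relation $\succsim$ on lotteries is reflexive and transitive. For all $M$ and $0<\lambda<1$, we have $L\succsim L'$ if and only if $\lambda L+(1-\lambda)M\succsim\lambda L'+(1-\lambda)M$.

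Jaffray's linear utilities [8] and the interval-valued utilities of [4] both satisfy this assumption. The next one extends the substitutability used in [4] to arbitrary first stages. It is what justifies choosing at a node of a decision tree without looking at the other branches.

**Assumption 4.2 (Full substitutability).** If $\mathbf L$ and $\mathbf L'$ differ only at branch $k$, and $L_k\succsim L_k'$, then $R(m;\mathbf L)\succsim R(m;\mathbf L')$ for every $m$.

Let $\mathcal A$ be the family of nonempty proper subsets of $\mathbf O$. A *sign pattern* is a map $\sigma:\mathcal A\to\{-1,0,1\}$. A set $A$ is *active* if $\sigma(A)\ne0$.

**Definition 1 (Signed belief order).** Consider the active sets on which $Bel_L$ and $Bel_{L'}$ differ. We write $L\succsim_\sigma L'$ if every inclusion-maximal such set $A$ satisfies

$$\sigma(A)\big(Bel_L(A)-Bel_{L'}(A)\big)>0.$$

Thus larger sets take priority over their subsets, and only the signs of the differences matter. Indifference means equal beliefs on all active sets.

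### 4.2. Representation theorems

**Theorem 4.1 (Signed belief orders).**

*(a) Every $\succsim_\sigma$ satisfies Assumptions 4.1 and 4.2.*

*(b) If $\succsim$ satisfies Assumptions 4.1 and 4.2, there is a sign pattern $\sigma$ such that $L\succ L'$ implies $L\succ_\sigma L'$, and $L\sim L'$ holds if and only if $L\sim_\sigma L'$.*

*Proof.* Identify a lottery with the vector $(Bel_L(A))_{A\in\mathcal A}$. The lotteries form a full-dimensional simplex in $\mathbb R^{\mathcal A}$. Let $e_A$ denote the coordinate vectors.

(a) The relation depends only on the signs of $L-L'$, which gives reflexivity and independence.

For transitivity, let $v$ and $w$ satisfy the sign condition of Definition 1. Let $A$ be a maximal active set with $v_A+w_A\neq0$. Choose a maximal active $B\supseteq A$ at which $v$ or $w$ is nonzero. Then $\sigma(B)v_B$ and $\sigma(B)w_B$ are nonnegative and not both zero. So $B=A$, and $v+w$ satisfies the sign condition.

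For substitutability, consider

$$g_A(t)=\mathbb E\Big[t^{N_k}\prod_{j\ne k}Bel_{L_j}(A)^{N_j}\Big].$$

This power series has nonnegative coefficients, so it is constant or strictly increasing. The sets $A$ for which it is strictly increasing form a family closed under taking supersets. The vector $R(m;\mathbf L)-R(m;\mathbf L')$ has the signs of $L_k-L'_k$ on that family, and it vanishes elsewhere. Each of its maximal nonzero active coordinates is therefore also maximal for $L_k-L_k'$, and has the required sign.

(b) As in [6], put $C=\{t(L-L'):t\ge0,\ L\succsim L'\}$. Independence and transitivity make $C$ a convex cone. Also, $M\succsim M'$ if and only if $M-M'\in C$. To see this, suppose that $M-M'=t(L-L')$ with $t>0$ and $L\succsim L'$. With $\lambda=1/(1+t)$,

$$\lambda M+(1-\lambda)L'=\lambda M'+(1-\lambda)L\ \succsim\ \lambda M'+(1-\lambda)L',$$

so $M\succsim M'$.

Set $\sigma(A)=0$ if both $e_A$ and $-e_A$ lie in $C$. Set $\sigma(A)=-1$ if only $-e_A$ does, and $\sigma(A)=1$ otherwise.

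Let $(N_1,N_2)$ be the vector attached to $\iota$. The function $f(x)=\mathbb E\,x^{N_1}$ is strictly increasing, and (3) gives

$$Bel_{R(\iota;L,\delta_A)}(B)=\begin{cases}f(Bel_L(B))&\text{if }B\supseteq A,\\0&\text{otherwise.}\end{cases}\tag{6}$$

Suppose that $L\succsim L'$, and let $A$ be a maximal active set at which $v=L-L'$ is nonzero. By substitutability, $w=R(\iota;L,\delta_A)-R(\iota;L',\delta_A)$ lies in $C$. By (6), $w_A$ has the sign of $v_A$, and every other nonzero coordinate of $w$ is inactive. Adding the vectors $-w_Be_B\in C$ for inactive $B$ gives $w_Ae_A\in C$. Since $A$ is active, $\sigma(A)v_A>0$. Hence $L\succsim_\sigma L'$.

It follows that $\sim$ implies $\sim_\sigma$. Conversely, if $v$ vanishes on all active sets, then $v$ and $-v$ lie in $C$. So the two indifference relations coincide, and strict preferences are preserved. ∎

For preferences that are *closed* as sets of pairs of lotteries, we obtain an exact description. Given a real function $U$ on the nonempty subsets of $\mathbf O$, write $U[L]=\sum_AL(A)U(A)$.

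**Theorem 4.2 (Closed preferences).** *A closed relation $\succsim$ satisfies Assumptions 4.1 and 4.2 if and only if there is a family $\mathcal U$ of set functions, stable under $U\mapsto U(\,\cdot\cup B)$ for every $B\subseteq\mathbf O$, such that*

$$L\succsim L'\iff U[L]\ge U[L']\ \text{ for all }U\in\mathcal U.$$

*In particular, these preferences are the same for all continuous frame-invariant rules.*

*Proof.* Given such a family, Assumption 4.1 is clear. For Assumption 4.2, condition on $N$ and replace the finitely many draws from $L_k$ by draws from $L'_k$, one at a time. At each step, condition also on the other draws, whose union we call $B$. Since $U(\,\cdot\cup B)\in\mathcal U$, the expected value of $U$ does not increase.

Conversely, assume the two assumptions hold. The cone $C$ is closed, as one sees by adding small multiples of its vectors to an interior lottery. Let $\mathcal U$ consist of all $U$ such that $L\succsim L'$ implies $U[L]\ge U[L']$. By separation, $\mathcal U$ represents $\succsim$.

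It remains to prove stability, which is trivial for $B=\emptyset$ and $B=\mathbf O$. For $B\in\mathcal A$, let $P_B$ set to zero the coordinates $A$ that do not contain $B$. On lotteries, $P_B$ adds $B$ to every focal set, so it suffices to show that $P_BC\subseteq C$.

Let $L\succsim L'$, and put $M=\frac12(\delta_B+\delta_{\mathbf O})$. For $0<t<1$, the cone $C$ contains

$$\frac1t\Big[R\big(\iota;(1-t)M+tL,\delta_B\big)-R\big(\iota;(1-t)M+tL',\delta_B\big)\Big].$$

Every proper subset containing $B$ has belief $1/2$ under $M$. By (6), the displayed vector tends to $f'(1/2)P_B(L-L')$ as $t\to0$. Since $f'(1/2)>0$, the proof is complete. ∎

**Example 3 (One-sided trade-offs).** For monetary outcomes, take $U_t(A)=\min(t,\min A)$, with $t$ real. This family is stable, and it defines second-order stochastic dominance of the worst outcome. A sure 50 is preferred to a chance $p$ of 100, and otherwise 0, exactly when $p\le1/2$. For $1/2<p<1$, the two lotteries are incomparable.

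### 4.3. Consequences for utility theory

The preference in Example 3 never reverses as $p$ increases within $(0,1)$. This is unavoidable.

**Corollary 4.1 (No calibration).** *Under Assumptions 4.1 and 4.2, if $O_i\succ O_k$, there are no $O_j$ and $p,q\in(0,1)$ such that*

$$qO_i+(1-q)O_k\ \succsim\ O_j\ \succsim\ pO_i+(1-p)O_k.$$

*Proof.* The sign of each coordinate of $O_j-pO_i-(1-p)O_k$ is the same for all $p\in(0,1)$. By Theorem 4.1(b), the two comparisons would make $O_j$ indifferent to every proper mixture of $O_i$ and $O_k$. Independence would then give $O_i\sim O_k$. ∎

The theory in [4] requires every outcome to be indifferent to a probabilistic reference lottery. Under full substitutability, every outcome must therefore be indifferent to the best or the worst one, whichever continuous frame-invariant rule is used.

**Remark 2.** Theorem 4.1(b) uses only (6) with $f$ strictly increasing. It therefore also covers every rule that takes the union of one focal set per selected branch, under any dependence between these sets. It covers discontinuous frame-invariant rules too, unless $N_1=\infty$ almost surely for $\iota$.

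In that last case, $R(\iota;L,\delta_B)$ puts all its mass on the union of $B$ and the support of $L$. Suppose that $O_j$ is indifferent to a proper mixture of $O_1$ and $O_r$. Taking $B=\{O_j\}$ and then $B=\{O_1,O_r\}$ gives

$$O_j\sim\delta_{\{O_1,O_j,O_r\}}\sim\delta_{\{O_1,O_r\}}.$$

All such outcomes are then indifferent to one another. So no frame-invariant rule at all allows more than three calibrated utility levels.

We now drop calibration and keep only a ranking of the outcomes. An *interval* is a set $I(i,j)=\{O_{i+1},\dots,O_j\}$ with $0\le i<j\le r$.

**Theorem 4.3 (Strictly ranked outcomes).** *Consider the preferences that satisfy Assumptions 4.1 and 4.2 and have $O_1\succ\dots\succ O_r$.*

*(a) For each of them, only intervals are active in the pattern of Theorem 4.1(b).*

*(b) None of them makes two distinct Bayesian lotteries indifferent. A representation by coordinatewise comparison of $d$ continuous real functions requires $d\ge r-1$, and this bound is attained.*

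*(c) Exactly $2^{r-1}$ of them are complete. To obtain them, start from $\mathbf O$ and repeatedly delete either the worst or the best remaining outcome, until one is left. Compare lotteries lexicographically by their beliefs in the successive remaining sets. Prefer higher belief after deleting the worst outcome, and lower belief after deleting the best.*

*Proof.* (a) Suppose that $O_i,O_k\in A$ and $O_j\notin A$, with $i<j<k$. Substituting $O_i$, $O_j$ and $O_k$ in $R(\iota;\,\cdot\,,\delta_A)$ gives $\delta_A\succsim\delta_{A\cup\{O_j\}}\succsim\delta_A$. These indifferent lotteries have different beliefs in $A$, so $A$ is inactive.

(b) On intervals, the vector $O_k-O_{k+1}$ equals $1$ at the sets $I(i,k)$, equals $-1$ at the sets $I(k,j)$, and vanishes elsewhere. Hence $O_k\succ_\sigma O_{k+1}$ is equivalent to the following condition.

> (∗) Some active interval has $k$ as an endpoint. The longest active $I(i,k)$, if there is one, has sign $1$. The longest active $I(k,j)$, if there is one, has sign $-1$.

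Form a graph on $\{0,\dots,r\}$ with an edge $\{i,j\}$ for each active $I(i,j)$. By (∗), each $k$ with $0<k<r$ lies on an edge. Let $I(i,j)$ be a longest edge in its component. Condition (∗) gives this edge sign $1$ if $j<r$, and sign $-1$ if $i>0$. So $i=0$ or $j=r$. Every vertex is thus connected to $0$ or $r$. In particular, there are at least $r-1$ active intervals.

Let $p$ and $p'$ be the probability vectors of two indifferent Bayesian lotteries, and put $\Delta(k)=\sum_{l\le k}(p_l-p'_l)$. The function $\Delta$ takes equal values at the ends of each edge, and it vanishes at $0$ and $r$. So $\Delta=0$ and $p=p'$.

A representation by $d$ continuous functions therefore injects an $(r-1)$-dimensional simplex continuously into $\mathbb R^d$. Invariance of domain gives $d\ge r-1$. The functions $Bel_L(I(0,k))$, for $0<k<r$, attain the bound. Indeed, the indicators of $A\subseteq I(0,k)$, together with the zero function, form a stable family in Theorem 4.2.

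(c) If $\succsim$ is complete, Theorem 4.1(b) forces it to equal $\succsim_\sigma$. Two non-nested active sets $A$ and $B$ are then impossible, because lotteries differing by a small multiple of $\sigma(A)e_A-\sigma(B)e_B$ would be incomparable.

The active intervals thus form a chain with at least $r-1$ members. They must have sizes $r-1,\dots,1$, so they arise from successive deletions. Condition (∗) prescribes the stated signs.

Conversely, each of the $2^{r-1}$ deletion sequences gives a complete signed belief order. Each adjacent pair $O_k,O_{k+1}$ is separated at exactly one deletion, which verifies (∗). Different sequences give different orders, because $\sigma$ can be read from the comparisons in the directions $\pm e_A$. ∎

In particular, an interval-valued utility with continuous endpoints, compared as in [4], can satisfy the two assumptions on a strictly ranked frame only if $r\le3$.

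## 5. Comparison with Earlier Results

### 5.1. Comparison with Smets' derivation and the total belief theorem

Formula (1) is due to Smets [12]. His axiomatic derivation postulates a generalized likelihood principle, similar to the function $\Phi$ in Proposition 1, together with a requirement on combining independent observations. Our assumptions mention neither independence nor a combination rule. Pichon and Denœux [10] establish extremal properties of the conjunctive and disjunctive rules among rules defined by weight functions. Corollary 3.1(a) ranges over all frame-invariant rules, with no functional form prescribed.

Black and Laskey [2] exhibit several joint extensions of the same conditional beliefs. Zhou and Cuzzolin [15] show that the total belief problem generally has more than one solution. Corollary 3.1(b) shows that there is exactly one frame-invariant way to select a solution.

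### 5.2. Comparison with invariance theorems

Bloch and Fritz [3] prove that the product measure is the only way to form a joint distribution that commutes with all pushforwards. The symmetry step in Theorem 3.1 is in the same spirit, and the limit (4) is the classical finite-exchangeability argument [5]. Their theorem concerns maps into distributions on a product space. We do not assume that such a joint distribution exists, and the solutions form an infinite-dimensional family.

McConway [9] and Wagner [14] characterize linear pooling, for probabilities and belief functions respectively. In the proof of (3), Assumption 3.1 serves only to identify the distribution of $\{j:N_j\ge1\}$. Formula (3) therefore describes every pooling operator for belief functions that satisfies Assumption 3.2. Linear pooling is the case $\sum_jN_j=1$, which is what preserving unanimity forces.

### 5.3. Comparison with results on dynamic consistency

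The conflict between compensation and dynamic consistency for belief function lotteries is due to Fargier and Pomeret-Coquot [7], who also characterize a consistent criterion based on first-order dominance. We claim no novelty for the conflict itself. Section 4 treats incomplete preferences and all continuous frame-invariant rules at once, describes the closed solutions exactly, and lists the complete ones on strictly ranked frames.

Signed belief orders are instances of the priority operators studied by Andréka, Ryan and Schobbens [1]. Here the priority relation is not assumed: substitutability forces it to be set inclusion. The cone and separation arguments are those of Dubra, Maccheroni and Ok [6].

## 6. Summary and Conclusions

Suppose that a compound belief function lottery is to be reduced to a belief function, using only its stage BPAs and independently of how the outcomes are described. Then it must be reduced by independent sampling and union. Dempster's reduction is the most committed such rule, and the only continuous one that respects randomization and the order of reduction. This supports the reduction axiom of [4] without assuming independent evidence. It does not say that known dependence between branches should be ignored, since such knowledge would be an additional input to the rule.

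The classification also limits what a change of rule can achieve. For every continuous frame-invariant rule, preferences that satisfy independence and full substitutability extend to signed belief orders. They may contain one-sided trade-offs, but they cannot calibrate an intermediate outcome.

We have treated finite frames only, and our exact representation of incomplete preferences assumes closedness. We have also not classified the larger family of rules that may use the ranking of the outcomes and commute only with order-preserving maps.
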